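Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# THE PRICES FOUND BY BULAVSKII'S AND SINKHORN'S METHODS FOR THE TRANSPORTATION PROBLEM ARE PSPACE-HARD TO COMPUTE

**Abstract.** For the balanced transportation problem with data in binary, it is PSPACE-complete to approximate the prices to which Bulavskii's iterative process converges. The hard instances start from equal positive prices, and they work for every step $0<\sigma\le 1$ and every fixed order of the routes. In contrast, the limiting plan, and the limiting prices from the zero start, are computable in polynomial time. On the same instances it is PSPACE-hard to approximate the potentials at which Sinkhorn's method stops, when its tolerance is given in binary. The instances contain exponentially large integers, and the relative accuracy required is exponentially small.

Let suppliers $j$ hold stocks $s_j>0$ and consumers $i$ have demands $d_i>0$, with $\sum s_j=\sum d_i$. Let $m$ be the total number of suppliers and consumers. **Problem I** is to minimize $\sum c_{ij}h^{ij}$ subject to

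$$\sum_j h^{ij}\ge d_i,\qquad -\sum_i h^{ij}\ge -s_j,\qquad h\ge0 .$$

We write the first two groups of constraints as $Ah\ge p$. By balance, every feasible plan has $Ah=p$. The dual problem is to maximize $(p,v)$ over price vectors $v=(x,y)\ge0$ for which all the slacks

$$\Delta_{ij}(v)=c_{ij}+x_j-y_i$$

are nonnegative.

Fix an order of the routes $(i,j)$ and a number $\sigma>0$. For problem I, Bulavskii's process [1] obtains $v_{k+1}$ from $v_k$ as follows.

I. For each route in turn, put $h_k^{ij}=\max(0,-\Delta_{ij})/(2\sigma)$ at the current prices. Then raise $x_j$ and lower $y_i$ by $\sigma h_k^{ij}$.

II. Add $\sigma p$.

III. Replace negative coordinates by zero.

Let $B$ be the lower triangular part of $A^TA$, diagonal included. It is positive definite. **Problem II** asks for a plan $h_\sigma$ that is optimal for the costs $c+\sigma Bh_\sigma$. It is proved in [1] that such a plan exists and that, for a corresponding dual solution $\hat v$,

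$$2\sigma^2\sum_k\|h_k-h_\sigma\|^2\le\|v_0-\hat v\|^2. \tag{1}$$

In particular, $h_\sigma$ is unique and is the limit of the plans. The note [1] ends by asserting that the prices converge too, without identifying their limit. We therefore consider **problem III**: given problem I, the order, $\sigma$, $v_0\ge0$ and $\varepsilon>0$, with all numbers rational and in binary, find $\lim v_k$ to within $\varepsilon$.

We show that problem III is solvable in polynomial space and is PSPACE-hard (Theorems 1 and 3). So, unless P = PSPACE, no efficiently solvable analogue of problem II describes the prices. The same instances are hard for Sinkhorn's balancing method [2] (Theorem 4).

The closest earlier results concern pivoting. Disser and Skutella [3] showed that the network simplex and successive shortest path algorithms implicitly solve every problem in NP. For general linear programs, PSPACE-hardness was proved by Adler, Papadimitriou and Rubinstein [4] for the path of a specially designed pivot rule, and by Fearnley and Savani [5] for the solution found by Dantzig's rule. Online gradient descent is treated in [6]. We know of no such PSPACE-hardness result for the transportation problem. Here nothing can be encoded in the matrix. Moreover, steps I–III preserve order and do not increase distances, so they can neither negate nor amplify a signal. The main new device is an exact reset of an arbitrarily large subsystem by four extra coordinates (Lemma 2).

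We use the following sensitivity theorem ([7], Theorem 10.5). If $G$ is totally unimodular with $m$ columns, and $\max\{(p,v):Gv\le b\}$ is attained for two right-hand sides $b,b'$, then every solution for $b$ lies within $m\|b-b'\|_\infty$, in the maximum norm, of a solution for $b'$.

**Theorem 1.** *For every balanced problem I with rational data:*

*a) $h_\sigma$ is computable in polynomial time, and the set $V_\sigma$ of fixed points of the process is the dual optimal set for the costs $c+\sigma Bh_\sigma$;*

*b) every dual solution of problem I is within $m\sigma\max(d_i+s_j)$ of $V_\sigma$ in the maximum norm;*

*c) $v_k$ converges, and problem III is solvable in polynomial space;*

*d) if $v_0=0$, the limit is the least element of $V_\sigma$ and is computable exactly in polynomial time.*

**Proof.** a) Step I is equivalent to

$$h_k\ge0,\qquad \Delta(v_k)+\sigma Bh_k\ge0,\qquad (h_k,\ \Delta(v_k)+\sigma Bh_k)=0, \tag{2}$$

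and these relations determine $h_k$ because $B$ is triangular with positive diagonal. By balance, $v_k\ge0$ is fixed exactly when $Ah_k=p$. Together with (2), these are the optimality conditions of problem II, which gives the description of $V_\sigma$. They form a monotone linear complementarity problem, which convex quadratic programming solves in polynomial time [8].

b) The entries of $A^TA$ are nonnegative, so $0\le(Bh_\sigma)_{ij}\le(A^Tp)_{ij}=d_i+s_j$. Apply the sensitivity theorem.

c) Take $\hat v\in V_\sigma$ of polynomial size. By (1), some $k<K$ has $\|h_k-h_\sigma\|\le\|v_0-\hat v\|/(\sigma\sqrt{2K})$. Once this is below the least positive entry of $h_\sigma$, (2) shows that $v_k$ satisfies the linear system defining $V_\sigma$, with right-hand sides changed by $\sigma B(h_k-h_\sigma)$. By the sensitivity theorem with zero objective, $v_k$ is within $m\sigma\|B(h_k-h_\sigma)\|_\infty$ of a fixed point.

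The map $v_k\mapsto v_{k+1}$ is composed of projections and a translation, so the Euclidean distance to this fixed point never increases afterwards. Hence $v_k$ converges, and accuracy $\varepsilon/2$ is reached at an index with polynomially many digits. We simulate the process up to that index with rounding. The errors only add, so polynomially many digits suffice.

d) One operation of step I replaces $(x_j,y_i)$ by

$$\Bigl(\max\bigl(x_j,\tfrac{x_j+y_i-c_{ij}}2\bigr),\ \min\bigl(y_i,\tfrac{x_j+y_i+c_{ij}}2\bigr)\Bigr).$$

Thus the process preserves order, and $v_0=0$ gives $v_k\le\hat v$ for every $\hat v\in V_\sigma$. As in an ascending auction [9], the limit is the least fixed point. It is found by minimizing the sum of coordinates over $V_\sigma$. ∎

We now turn to the continuous motion that the process follows when its steps are small. A *system* consists of points $u_1,\dots,u_N$ on a line, with initial positions $\xi_i$, constant *forces* $f_i$, and *ties* $u_i-u_j\le\ell_{ij}$ satisfied by $\xi$. Its *motion* is the Lipschitz curve starting at $\xi$ that satisfies the ties and, for almost all $t$,

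$$\dot u_i=f_i-\sum_j g_{ij}(t)+\sum_j g_{ji}(t). \tag{3}$$

The *reactions* $g_{ij}$ are nonnegative and vanish unless the tie $(i,j)$ is tight. This is the steepest ascent of $(f,u)$ on a convex polyhedron. The motion exists and is unique. Its right velocity is the least-norm vector of the form (3), so $\|\dot u\|\le\|f\|$ ([10], Chapter III). By uniqueness, we may determine a motion by exhibiting it.

We specify a point by its *free motion* $\xi_i+f_it$. A *register* is a point with free motion $0$. It *holds a bit at height* $\theta$ if it is at $0$ when the bit is false, and at $\theta$ or above when the bit is true.

Choose some registers as *sources* (possibly none) and $n\in\{1,2\}$ others as *targets*. Let $0<\theta\le1$, $F\ge2$ and $b=(1+3n/4)\theta/10$, so that $b\le\theta/4$. A *stroke* at time $t_*$ with threshold $\theta$ consists of two new points with free motions

$$H=F(t-t_*),\qquad K=-3F(t-t_*).$$

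Its ties are $H\le K$, $H\le P-\theta$ for each source $P$, and $H\le P-b$ for each target $P$.

**Lemma 1.** *Suppose these registers are nonnegative and nothing else acts on them. Then*

$$H(t)\le -F|t-t_*|\quad\text{for all }t. \tag{4}$$

*The stroke moves registers only upwards, only while $|t-t_*|\le\frac12$, and never beyond $1$. Moreover:*

*a) if every source is at least $\theta$ and the targets are at $0$, then the sources do not move and each target ends exactly at $\theta/10$;*

*b) if some source is at $0$, then the targets do not move; if it is the only source, it ends exactly at $4\theta/7$.*

**Proof.** Let $\lambda_P\ge-1$ be the initial value of $P-\theta$ for a source and of $P-b$ for a target. The point $H$ rises and carries along the registers it meets, sharing its force equally with them. Therefore

$$H+\sum_P(H-\lambda_P)_+=F(t-t_*).$$

It meets $K$ at the level $z\in[-1,0]$ determined by

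$$\tfrac43z+\sum_P(z-\lambda_P)_+=0,$$

at time $t_*-z/(3F)$. After that $H=K=\frac23z-F(t-t_*)$, with reaction $2F$, and each register rests, having risen by $(z-\lambda_P)_+$. This gives (4) and the general assertions.

In case a), $z=\theta/10-b$. In case b), $z\le-3\theta/7<-b$, and $z=-3\theta/7$ if there is only one source. ∎

A stroke thus computes a conjunction and can make two copies of it. Two successive strokes with a common target compute a disjunction. Reading may spoil a source, so each stored bit will be read only once. The height falls at every stroke, and so a result cannot be fed back exponentially many times. We shall instead reuse a whole subsystem.

Let $M'$ be a system of $N'$ points whose forces $f'$ have sum zero, and let $w=u-\xi$ be its displacement. Let $R>0$, $R\ge\|f'\|_1$, $|\mu|\le R$ and $F=12(N'+2)R$. A *press* on $M'$ with release time $t_1$ consists of four new points with free motions

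$$L=F(t-t_1+1)-\tfrac\mu2,\qquad U=-F(t-t_1+1)-\tfrac\mu2,$$

$$L'=-3F(t-t_1),\qquad U'=3F(t-t_1).$$

Its ties are $L\le w_i\le U$ for all $i$, $L\le L'$, and $U'\le U$.

**Lemma 2.** *Suppose the new points move freely until time $t_1-2$. Suppose that on $[t_1-2,t_1]$ nothing else acts on $M'$ from outside, and that without the press we would have $|w_i|\le R$ and $\sum w_i=\mu$ there. Then the press does not act before $t_1-\frac32$, we have $|w_i|\le F/4$ on this interval, and*

$$w(t_1)=0 .$$

*Afterwards $L=L'=-F(t-t_1)$ and $U=U'=F(t-t_1)$, without acting on $M'$, as long as the $w_i$ stay between these values. If $L',U'$ are omitted and nothing else acts later, then $w$, $L$ and $U$ remain at $0$.*

**Proof.** Until $t'=t_1-1-2R/F$ we have $L<-R$ and $U>R$, so the press does not act. From $t'$ on, consider the motion of $W=(w,L,U)$, ignoring $L'$ and $U'$. Put $n'=N'+2$. Then $\|W(t')\|\le3R\sqrt{n'}$.

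The coordinates of $W(t')$ have sum zero, and so do the forces. The sum therefore stays zero. Hence $L\le0\le U$ and $\|W\|_\infty\le U-L$. The vector $W=0$ satisfies all the ties, so the reactions contribute nonpositively to $(W,\dot W)$. Consequently

$$(W,\dot W)\le(f',w)-F(U-L)\le-(F-R)\|W\|/\sqrt{n'} .$$

Thus $\|W\|$ does not increase, and it vanishes within time $3Rn'/(F-R)\le\frac12$. In particular $\|W\|\le F/4$, and $W=0$ from time $t_1-\frac12$ on.

Before that time $L'\ge3F/2$ and $U'\le-3F/2$. So these two points first meet $L$ and $U$ at time $t_1$, at level $0$. The two pairs then leave with velocities $-F$ and $F$. ∎

The press erases everything except the sum of the coordinates. We make this sum independent of the data by storing each bit together with its negation. This two-rail code is standard for monotone circuits [11]. The recursion below is the usual space-saving evaluation of a quantified Boolean formula, whose truth is PSPACE-complete to decide [12].

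**Theorem 2.** *From a closed quantified Boolean formula one can construct, in polynomial time, a system and a positive integer $T$ such that:*

*a) $u(0)=0$, the forces are integers with sum zero, and every ordered pair of distinct points has a tie with $\ell_{ij}$ a positive integer;*

*b) the system is at rest for $t\ge T$;*

*c) $u_1(T)=0$ if the formula is false, and $u_1(T)\ge1$ if it is true.*

**Proof.** Write the formula as $Q_q\beta_q\cdots Q_1\beta_1\,\varphi$, and put

$$\varphi_r(\beta_{r+1},\dots,\beta_q)=Q_r\beta_r\cdots Q_1\beta_1\,\varphi,\qquad \alpha_r=100^{\,r-q}.$$

For $r=0,\dots,q$ we construct a system $M_r$, an integer time $T_r$ and a height $\omega_r\le1$. The system has input registers $I_i^\pm$ for $r<i\le q$ and output registers $O^\pm$, and it has three properties.

1. The forces are integers with sum zero, and all ties are initially slack.
2. The inputs and outputs are bounded by ties only from below.
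3. Suppose the inputs are started at $I_i^+=\alpha_r\beta_i$ and $I_i^-=\alpha_r(1-\beta_i)$. Until time $2$, their ties would be slack even with the inputs at $0$. From time $T_r$ on, $O^+$ and $O^-$ are at rest and hold $\varphi_r(\beta)$ and its negation at height $\omega_r$.

By properties 2 and 3, the ties at the inputs carry no reaction before time $2$, and those at the outputs carry none after $T_r$. So outside strokes may lift the inputs from $0$ to the stated values during $[0,2]$, and may lift the outputs after $T_r$, without changing the motion of any other point of $M_r$.

For $r=0$, express $\varphi$ and its negation by conjunctions, disjunctions and copies of the literals. Carry these out by strokes with $F=2$ at times $3,4,\dots$, with thresholds $\alpha_0,\alpha_0/10,\dots$. By (4), the strokes do not interfere. Here and at each later stage we add one point without ties to make the sum of the forces zero.

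Suppose $M'=M_{r-1}$ has been constructed, with $N'$ points, forces $f'$, time $T'$ and height $\omega'$. Put

$$T_r=2T'+14,\qquad R=T_r\|f'\|_1+N',\qquad F=12(N'+2)R. \tag{5}$$

The system $M_r$ contains **one** copy of $M'$, new registers, and the following strokes and presses, all with this $F$.

At time $3$, strokes with threshold $\alpha_r$ make two copies of each new input. Then come two *calls* of $M'$, with $t_1=6$ and $t_1=T'+10$. Each call has three parts.

* A press on $M'$ is released at time $t_1$.
* At time $t_1+1$, strokes with threshold $\alpha_r/10$ transfer an unused set of copies to the corresponding inputs of $M'$. One more stroke, with the same threshold and no sources, lifts $I_r^-$ in the first call and $I_r^+$ in the second.
* At time $t_1+T'+1$, two strokes with threshold $\omega'$ transfer the outputs of $M'$ to new registers.

Finally, strokes with threshold $\omega'/10$ at times $2T'+12$ and $2T'+13$ form the new outputs. If $Q_r=\exists$, then $O^+$ receives the disjunction of the two saved values and $O^-$ the conjunction of their saved negations. If $Q_r=\forall$, conjunction and disjunction are interchanged. Put $\omega_r=\omega'/100$.

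We must choose $\mu$ for each press. Before the first press, $M'$ runs without outside action, so $\mu=0$. During the first call, exactly one input in each of the $q-r+1$ pairs is lifted from outside, by exactly $\alpha_{r-1}$. Exactly one output, the one at $0$, is lifted from outside, by exactly $4\omega'/7$. The forces and internal reactions of $M'$ do not change $\sum w_i$. So for the second press we take

$$\mu=(q-r+1)\alpha_{r-1}+4\omega'/7\le N',$$

which does not depend on $\beta$.

We check that the parts do not interfere.

* Outside the two intervals $[t_1-\frac32,t_1]$, the registers used by the new strokes are nonnegative. By (4), each stroke acts only near its own time. Simultaneous strokes use disjoint registers.
* Inside these intervals $|w_i|\le F/4$, while every new point $H$ is at most $-F$. So the new strokes do not disturb the presses.
* Before the first press, $|w_i|\le\|f'\|t$. After a release, and until the next press if there is one, $|w_i|\le\|f'\|(t-t_1)$ up to time $t_1+\frac12$, and $|w_i|\le\|f'\|(t-t_1)+1$ later. This gives the hypothesis $|w_i|\le R$ of Lemma 2.
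* These bounds, with $|w_i|\le F/4$ during a press, show that a released press never touches $M'$ again. Before time $t_1-2$, the points $L,U$ of a press are at distance at least $F-R/2>F/4$ from $0$, so they move freely.

The motions described by Lemmas 1 and 2 and by the induction hypothesis therefore fit together into the motion of $M_r$. Each call restarts $M'$ exactly from its initial position, and the two calls evaluate $\varphi_{r-1}$ with $\beta_r=0$ and $\beta_r=1$. The new inputs and outputs belong to no press, and no new stroke is timed before $3$. Hence $M_r$ has properties 1–3.

It remains to bring everything to rest. Take $M'=M_q$, which has no inputs, and define $R,F$ as in (5). At time $t_*=T_q+1$, transfer its outputs to two new registers by strokes with threshold $\omega_q$. The register that receives $O^+$ is $u_1$.

To each of these two strokes add a point $S$ with free motion $2F(t-t_*)-6F$ and the tie $S\le H$. It meets the descending pair $H=K$ by time $t_*+2$, at a level at most $-2F$. The three points then rest, with reactions $2F$ and $3F$. Add also a press on $M_q$ without $L',U'$, with $t_1=T_q+4$ and $\mu=4\omega_q/7$. While it acts, both points $H$ are below $-F$, so Lemma 2 applies. The whole system rests from time $T_q+4$ on, with $u_1=\omega_q/10$ if the formula is true and $u_1=0$ otherwise. The added forces have sum zero.

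Each stage adds $O(q)$ points. By (5), it multiplies $\|f\|_1$ by at most $2^q$ times a polynomial in the length of the formula. All the data have a common denominator $7\cdot10^{e}$, with $e$ polynomially bounded. So the construction has polynomial size.

Translate each coordinate so that it starts at $0$. Multiplying all $\ell_{ij}$ by a number $\Lambda$ replaces the motion by $\Lambda u(t/\Lambda)$, and we use this to make the lengths and the final height integers. Let $T$ be the resulting rest time. Give each missing tie the length $2T\|f\|_1+1$, which is never attained. ∎

Since all $\ell_{ij}>0$, the tight ties contain no directed cycle. Decomposing $g$ into paths, we obtain

$$\sum_j(g_{ij}+g_{ji})\le\|f-\dot u\|_1\le2N\|f\|_1 . \tag{6}$$

**Corollary.** *Consider markets with unit-demand buyers, where valuations, supplies and the number of buyers of each type are given in binary. It is PSPACE-hard to find, to within $1/3$, the limit of the Walrasian price adjustment $\dot\pi\in(\text{excess demand at }\pi)$ from given equal initial prices. Indifferent buyers may be divided in any proportion.*

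**Proof.** Take one good for each point, and put $\Phi_0=2N\|f\|_1$ and $\Theta=2T\|f\|_1+2$. For each $i\ne j$, take $\Phi_0$ buyers who value good $i$ at $\Theta+\ell_{ij}$, good $j$ at $\Theta$, and the other goods at $0$. Let the supply of good $i$ be $(N-1)\Phi_0-f_i$.

At the prices $\pi_i=u_i(t)+\Theta/2\in(0,\Theta)$, buyers of type $(i,j)$ choose $i$, and are indifferent between $i$ and $j$ exactly when the tie is tight. By (6), we may send $g_{ij}$ of them to $j$. The excess demand is then the right side of (3), so $\pi$ is a trajectory. It is the only one, because excess demand is minus the subdifferential of a convex function. ∎

The motion in Theorem 2 has at least $2^q$ linear pieces, and large forces are necessary for this. Indeed, each coordinate of the velocity is an average of some of the $f_i$. So for integer forces, distinct velocities differ by at least $N^{-2}$. When the velocity changes from $\zeta$ to $\zeta'$, the least-norm property gives $\|\zeta-\zeta'\|^2\le\|\zeta\|^2-\|\zeta'\|^2$. Hence there are at most $1+N^4\|f\|^2$ pieces.

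We now turn the system of Theorem 2 into a transportation problem with $N$ suppliers and $N$ consumers. Put

$$Z=10^5NT\|f\|_1,\qquad \Phi=Z^3,\qquad \Lambda=Z^{12},$$

$$s_i=\Phi-f_i,\qquad d_i=\Phi+f_i,\qquad c_{ii}=0,\qquad c_{ij}=\Lambda\ell_{ij}\quad(i\ne j). \tag{7}$$

Define $\bar v(t)$ by $x=y=\Lambda u(t/\Lambda)$. With $g$ taken at time $t/\Lambda$, put

$$\bar h^{ij}=2g_{ij}\quad(i\ne j),\qquad \bar h^{ii}=\Phi-\sum_j(g_{ij}+g_{ji}).$$

From (3) and (6), for almost all $t$,

$$\dot{\bar v}=p-A\bar h,\quad \bar h\ge0,\quad \sum\bar h^{ij}=N\Phi,\quad \Delta(\bar v)\ge0,\quad(\bar h,\Delta(\bar v))=0. \tag{8}$$

For $t\ge\Lambda T$ the curve $\bar v$ rests at a point $v^*$. Its coordinate $x_1$ is $0$ if the formula is false and at least $\Lambda$ if it is true. The usual monotonicity estimate shows that any sequence satisfying (8) approximately stays near this curve.

**Lemma 3.** *For the data (7), let $0<\sigma\le1$, $\|v_0\|\le1$ and $v_{k+1}=v_k+\sigma(p-Ah_k+e_k)$. Suppose that for all $k,i,j$,*

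$$0\le h_k^{ij}\le2\Phi,\quad \Delta_{ij}(v_k)\ge-4\Phi,\quad h_k^{ij}\Delta_{ij}(v_k)\le\Phi,\quad\|e_k\|\le\delta:=\frac1{6TZ}.$$

*Then $\|v_k-\bar v(k\sigma)\|\le\Lambda/Z$ whenever $k\sigma\le2\Lambda T$.*

**Proof.** Interpolate linearly, with $v(k\sigma)=v_k$. In one step each coordinate changes by at most $5N\Phi$, and each slack by at most $10N\Phi$. So during step $k$,

$$\Delta_{ij}(v)\ge-14N\Phi,\qquad h_k^{ij}\Delta_{ij}(v)\le21N\Phi^2 .$$

Put $E=\|v-\bar v\|$ and $C=35N^3\Phi^2$. By (8),

$$E\dot E=(h_k-\bar h,\ \Delta(v)-\Delta(\bar v))+(e_k,v-\bar v)\le(h_k,\Delta(v))-(\bar h,\Delta(v))+\delta E\le C+\delta E .$$

The function $G=1+\sqrt{2Ct}+\delta t$ satisfies $\dot G\ge C/G+\delta$ and $G(0)\ge E(0)$. Hence $E\le G$. For $t\le2\Lambda T$, each of the three terms of $G$ is at most $\Lambda/(3Z)$. ∎

**Theorem 3.** *Apply Bulavskii's process to problem (7), with any fixed order of the routes and any $\sigma\in(0,1]$. Start with all prices equal to $\Gamma=\Lambda(T\|f\|_1+1)$. Then the limiting price $x_1$ is less than $\Gamma+\Lambda/4$ if the formula is false, and greater than $\Gamma+3\Lambda/4$ if it is true. Hence problem III is PSPACE-hard, even for integer data and $\varepsilon=1$.*

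**Proof.** First omit step III and start from $0$, so that $v_{k+1}=v_k+\sigma(p-Ah_k)$. During step I the $x_j$ only rise and the $y_i$ only fall, so no slack decreases. All slacks are therefore nonnegative at the end of step I, and at least $-4\sigma\Phi$ after step II. It follows that $h_k^{ij}\le2\Phi$, and that $h_k^{ij}>0$ only if $\Delta_{ij}(v_k)<0$. Lemma 3 applies with $e_k=0$.

Let $k_0=\lceil\Lambda T/\sigma\rceil$. Steps I and II commute with adding $\Gamma$ to every coordinate. After this addition the iterates up to $k_0$ are positive, because the coordinates of $\bar v$ are at least $-\Lambda T\|f\|_1$. So they are the iterates of the full process. Thus $v_{k_0}$ is within $\Lambda/Z$ of $v^\circ=v^*+\Gamma\mathbf 1$.

By (8), taken at a time of rest, $v^\circ$ is a dual solution of problem I. By Theorem 1 b), some fixed point lies within Euclidean distance $8N\Phi\sqrt{2N}\le\Lambda/Z$ of it. The distance from the iterates to this fixed point never increases. Therefore

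$$\|\lim v_k-v^\circ\|\le3\Lambda/Z<\Lambda/4 .\qquad∎$$

Sinkhorn's method [2] uses the plan $h^{ij}=\exp(y_i-x_j-c_{ij})$. Starting from $x=0$, it alternately chooses $y$ so that $\sum_jh^{ij}=d_i$, and $x$ so that $\sum_ih^{ij}=s_j$. With tolerance $\varepsilon$, it stops at the first step, after the initial one, that changes no potential by more than $\varepsilon$. Equivalently, all the sums before that step were correct to within a factor $e^{\pm\varepsilon}$.

**Theorem 4.** *Apply Sinkhorn's method to problem (7) with tolerance $\varepsilon=1/(20T\Phi)$. It stops with $x_1<\Lambda/4$ if the formula is false, and with $x_1>3\Lambda/4$ if it is true. Hence, for data and tolerance in binary, it is PSPACE-hard to find its final potentials to within $1$.*

**Proof.** Subtract $\log\Phi$ from $y$, so that $h^{ij}=\Phi e^{-\Delta_{ij}(v)}$. Let $v_0$ be the vector after the initial step, and continue the iteration without stopping. Put $\rho=6\|f\|_1/\Phi<0.1$.

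At $v=0$, every row and column sum lies in $[\Phi,\Phi+1]$, and so is correct to within a factor $e^{\pm\rho/2}$. Hence $\|v_0\|_\infty\le\rho/2$, $\|v_0\|\le1$ and $\|v_1-v_0\|_\infty\le\rho$. At each $v_k$ one family of sums is exact. A step of size $\lambda$ in the maximum norm changes these sums by factors within $e^{\pm\lambda}$, and the following step corrects them. So $\|v_{k+1}-v_k\|_\infty$ is nonincreasing.

Consider a coordinate updated at step $k$, with prescribed sum $\kappa$ and current sum $\kappa e^{-\lambda}$. Here $|\lambda|\le\rho$ and $|\kappa/\Phi-1|\le\rho$. The coordinate changes by $\pm\lambda$, and the corresponding component of $p-Ah_k$ is $\pm\kappa(1-e^{-\lambda})$, with the same sign. For the other coordinates both quantities vanish. Since

$$|\Phi\lambda-\kappa(1-e^{-\lambda})|\le3\Phi\rho^2,$$

the iteration has the form required in Lemma 3, with $\sigma=1/\Phi$ and

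$$\|e_k\|\le108\sqrt N\,\|f\|_1^2/\Phi\le\delta .$$

The exact family of sums gives $h_k^{ij}\le2\Phi$, and hence $\Delta_{ij}(v_k)\ge-\log2$. Also $h^{ij}\Delta_{ij}=\Phi\Delta_{ij}e^{-\Delta_{ij}}\le\Phi$. By Lemma 3, the iterates with indices $k_1=\Lambda T\Phi$ and $k_2=2k_1$ both lie within $\Lambda/Z$ of $v^*$.

We show that the method stops by index $k_2$. The function $\Psi(v)=(p,v)-\sum h^{ij}(v)$ is concave, with gradient $p-Ah$. Updating a coordinate increases it by

$$\kappa(\lambda-1+e^{-\lambda})\ge\Phi\lambda^2/3 .$$

If every step before $k_2$ were larger than $\varepsilon$, we would have

$$\Psi(v_{k_2})-\Psi(v_{k_1})\ge\frac{k_1\Phi\varepsilon^2}{3}=\frac{\Lambda}{1200\,T}.$$

But concavity gives

$$\Psi(v_{k_2})-\Psi(v_{k_1})\le\|p-Ah_{k_1}\|\,\frac{2\Lambda}Z\le2\sqrt N\,\Phi\rho\,\frac{2\Lambda}Z\le\frac{24\Lambda}{10^5\,T},$$

a contradiction.

After the stop, every step has size at most $\varepsilon$. So the output differs from $v_{k_2}$ by at most $k_2\varepsilon=\Lambda/10$ in each coordinate, and from $v^*$ by less than $\Lambda/4$. ∎

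Thus, already for the transportation problem, the two limits of Bulavskii's process differ sharply in complexity. The plan is computable in polynomial time, while finding the prices from a general start is PSPACE-complete. The hard instances have many optimal price vectors, and the gap $\Lambda/2$ is exponentially small compared with the largest cost. We make no hardness claim for data in unary or for coarse relative accuracy.

## CITED LITERATURE

1. V. A. Bulavskii, An iterative method for solving a linear programming problem, *Dokl. Akad. Nauk SSSR* (1961).
2. R. Sinkhorn, Diagonal equivalence to matrices with prescribed row and column sums, *Amer. Math. Monthly*, **74**, 402 (1967).
3. Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, *Proc. SODA* (2015).
4. I. Adler, C. Papadimitriou, A. Rubinstein, On simplex pivoting rules and complexity theory, *Proc. IPCO* (2014); arXiv:1404.3320.
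5. J. Fearnley, R. Savani, The complexity of the simplex method, *Proc. STOC* (2015); arXiv:1404.0605.
6. V. Chatziafratis, T. Roughgarden, J. R. Wang, On the computational power of online gradient descent, *Proc. COLT* (2019).
7. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
8. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, Polynomial solvability of convex quadratic programming, *Dokl. Akad. Nauk SSSR*, **248**, 1049 (1979).
9. G. Demange, D. Gale, M. Sotomayor, Multi-item auctions, *J. Political Economy*, **94**, 863 (1986).
10. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
11. L. M. Goldschlager, The monotone and planar circuit value problems are log space complete for P, *SIGACT News*, **9**, No. 2, 25 (1977).
12. L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, *Proc. STOC* (1973).
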